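# Avalanche scaling and the minimal number of deterministic wave modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galinsky and Frank have proposed that the power laws of neuronal avalanches follow from the cubic nonlinearity of a wave Hamiltonian. We determine how far this holds when the coefficients are fixed, there is no noise, and avalanches are the excursions of a mode amplitude above a threshold along one trajectory. The size and duration exponents must then satisfy $1<\tau_S\le\tau_T$. We prove that one mode realizes no pair with $\tau_S<\tau_T$, whereas two modes with tuned cubic coupling realize every such pair, for almost every initial condition and all sufficiently high thresholds. The examples are explicit and integrable, and they obey the crackling noise relation and shape collapse. Three modes give the branching exponents $3/2$ and $2$ together with the parabolic shape. Over any prescribed finite range, and to any prescribed accuracy, the two-mode scaling persists on an open set of coefficients and initial conditions.

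---

Bursts of cortical activity, known as neuronal avalanches, have sizes and durations distributed as power laws with exponents near $\tau_S=3/2$ and $\tau_T=2$ [1]. These are the exponents of a critical branching process [2]. Since power laws have many possible sources, two further tests of criticality are in common use [3]. The size should grow with the duration as $T^\kappa$, with $\kappa=(\tau_T-1)/(\tau_S-1)$, and avalanches of different durations should collapse onto one shape. In mean-field theory the average shape is a parabola [4].

Galinsky and Frank [5] offered a different explanation, based on their Hamiltonian theory of brain waves [6]. They estimate the probability of detecting a spike of a single nonlinear mode and treat it as a density in frequency or wave number. Changes of variable then give the exponents $2$ and $3/2$. They conclude that scale-free statistics are a necessary consequence of third order wave interactions. Their densities, however, range over a continuum of parameter values. This leaves open whether a fixed finite set of modes can generate such statistics in a recording, and whether cubic nonlinearity selects the exponents.

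Earlier alternatives to branching do not answer these questions. Large noncritical stochastic networks show power laws and shape collapse, and satisfy the exponent relation numerically over suitable fitting ranges [7]. Populations driven by random latent variables behave similarly [8] (see [9] for a recent review). These models use noise and many units. Among small deterministic systems, chaotic intermittency gives power-law laminar times [10], and two interacting modes can produce bursts of large amplitude [11]. The closest precedent is due to Mitsui [12], who derived an inverse-square law for the residence times of $\dot x=1-\frac12\cos2\pi x-\frac12\cos2\pi kx$ with $k$ irrational. We borrow his mechanism, in which a line winding on a torus repeatedly just misses a stopping point (a Stepanoff flow [13]). His signal is bounded, so it gives a duration exponent but no separate size exponent.

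In this Letter we show that two modes are necessary and sufficient for avalanches with $\tau_S<\tau_T$, in the deterministic setting defined below. The new ingredient is a cubic interaction whose conserved quantities tie the height of a burst to the slowing of the phases. It produces every pair $1<\tau_S<\tau_T$, with both additional signatures of criticality. We know of no earlier integrable system for which all of these properties have been proved.

We extend the Hamiltonian of [5] to a real field with $N$ modes, whose amplitudes are $a_{\pm1},\dots,a_{\pm N}$:

$$
H=\sum_{n}a_na_n^\dagger L_n,\qquad
L_n=\Gamma_n+\sum_{m=1}^N\left[\beta_{nm}a_m+\beta'_{nm}a_{-m}-\alpha_{nm}(a_ma_{-m})^{1/2}\right].
\tag{1}
$$

The coefficients are complex, and $L_{-n}$ is obtained from $L_n$ by conjugating them and exchanging $a_m$ with $a_{-m}$. As in [5,6], $H$ need not be real. We impose the reality condition $a_{-n}=a_n^\dagger$ after forming the equations $\dot a_n=\partial H/\partial a_n^\dagger$, which gives

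$$
\dot a_n=a_n\Big[\Gamma_n+\sum_{m=1}^N\big(\beta_{nm}a_m+\beta'_{nm}a_m^\dagger-\alpha_{nm}|a_m|\big)\Big],\qquad n=1,\dots,N.
\tag{2}
$$

Only (2) is used below. For $N=1$ it is the mode equation of [5].

Write $a_n=A_ne^{i\phi_n}$, and fix a recorded mode $r$ and a threshold $\vartheta>0$. An *avalanche* is a time interval with $A_r>\vartheta$ inside and $A_r=\vartheta$ at both ends. Its duration $T$ is its length, and its size is $S=\int A_r\,dt$. This is integrated activity, whereas [5] uses a squared wavelength as the size. We write $X\simeq Y$ if $X/Y\to1$, and $X\sim Y$ if $X/Y$ has a finite positive limit.

A trajectory *has exponents* $(\tau_S,\tau_T)$ if it has infinitely many avalanches and the empirical distribution of the pairs $(T_j,S_j)$ converges weakly to a probability law with

$$
\Pr(S>y)\sim y^{1-\tau_S},\qquad \Pr(T>y)\sim y^{1-\tau_T}\qquad(y\to\infty).
\tag{3}
$$

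Since $\vartheta T\le S\le T\sup A_r$, we always have $1<\tau_S\le\tau_T$. The case $\tau_S<\tau_T$ requires an unbounded amplitude, so a lower bound on $N$ must allow unbounded trajectories.

Consider first one mode, and a trajectory with infinitely many avalanches. On the circle $A=\vartheta$,

$$
\dot A=\vartheta\,\mathrm{Re}\,\Gamma+\vartheta^2\left[R_a\cos(\phi-\Phi)-\mathrm{Re}\,\alpha\right]
\tag{4}
$$

for some real $R_a$ and $\Phi$. If (4) vanishes everywhere or nowhere, there are no avalanches. Hence the circle consists of at most two zeros of (4), at most one open arc of outflow, and at most one open arc of inflow.

We use the basic lemma of Poincaré–Bendixson theory [14]: a trajectory of a planar $C^1$ flow meets a transversal arc in a monotone sequence of points, and a closed orbit meets it at most once. A periodic trajectory therefore has at most three distinct avalanches, since they can start only on the outflow arc or at a zero. A nonperiodic trajectory visits each zero at most once. Its starting points $z_j$ and end points $z_j'$ are thus eventually monotone on the two arcs, and converge to points $z$ and $z'$.

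Introduce a new time by $d\sigma=f(A)\,dt$, where $f$ is smooth, positive, constant near $0$, and equal to $A$ for $A\ge\vartheta$. The new vector field is $C^1$ and grows at most linearly, so it has a global flow $\Psi_\sigma$. The size of an avalanche is now its length in time, that is, $z_j'=\Psi_{S_j}z_j$. If $(T,S)$ is a finite limit point of $(T_j,S_j)$, continuity of the flow gives

$$
\Psi_Sz=z',\qquad |\Psi_\sigma z|\ge\vartheta\quad(0\le\sigma\le S),\qquad T=\int_0^S\frac{d\sigma}{|\Psi_\sigma z|}.
\tag{5}
$$

If $z$ is neither periodic nor an equilibrium, (5) determines $(T,S)$ uniquely. If $z$ is an equilibrium, it gives $S=\vartheta T$.

If $z$ lies on a cycle of period $P$, then (5) determines $S$ modulo $P$. We claim that $S\le P$, which leaves at most two limit points. The claim follows from (5) when the cycle enters the open disc $A<\vartheta$. Otherwise the cycle is tangent to the circle at $z$. A short radial segment through $z$ is then a transversal whose two halves lie on opposite sides of the cycle. Our trajectory is disjoint from the cycle and touches the closed disc, so it lies on the same side as the disc. Starting from $z_j$, it meets the segment after a time $P+o(1)$, necessarily on the half inside the disc. Hence $S_j\le P+o(1)$.

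A limiting law is supported on the finite limit points, so we have proved the lower bound.

**Result 1.** *Let $N=1$, with arbitrary coefficients, threshold and initial condition. Either $(T_j,S_j)$ has at most three finite limit points, or the threshold circle contains an equilibrium and all finite limit points satisfy $S=\vartheta T$. In particular, no trajectory has exponents $\tau_S<\tau_T$.*

Now let $N\ge2$. Choose rationally independent $\nu_1,\dots,\nu_N$ with $0<\nu_n<\nu_N=1$ for $n<N$. Choose also

$$
q_1=\dots=q_{N-1}=q,\qquad q_N=Q,\qquad 0<q\le Q<2,\qquad q_r>1,
\tag{6}
$$

where $q=Q$ is allowed only for $N=2$. For $\epsilon\ge0$ consider

$$
\dot a_n=a_n\left[i\nu_nG+(1-q_n)Y\right],\qquad
G=\epsilon+\sum_mq_m\big(|a_m|-\mathrm{Re}\,a_m\big),\qquad
Y=\sum_m\nu_m\,\mathrm{Im}\,a_m .
\tag{7}
$$

This has the form (2) with $\Gamma_n=i\epsilon\nu_n$. The parameter $\epsilon$ will measure the distance from the critical point.

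The amplitude and phase equations are $\dot A_n=(1-q_n)YA_n$ and $\dot\phi_n=\nu_nG$. For $W=\epsilon+\sum_nA_n(1-\cos\phi_n)$ they give

$$
\dot W=Y(W-G)+GY=YW .
$$

The $N$ quantities $C_n=A_nW^{q_n-1}$ are therefore conserved, and we assume that they are positive. With $h=1/W$ we obtain

$$
A_n=C_nh^{q_n-1},\qquad
F(\phi,h)\equiv\epsilon h+\sum_nw_n=1,\qquad
w_n=C_nh^{q_n}(1-\cos\phi_n).
\tag{8}
$$

Because $F$ increases with $h$, (8) defines $h$ as an analytic function of the phases, bounded away from zero. Its only singularity occurs for $\epsilon=0$, at $\phi=0$. In the variable $s$ defined by $ds=G\,dt$, the solution is

$$
\phi=\phi(0)+\nu s,\qquad dt=\frac{h}{g}\,ds,\qquad
g\equiv hG=\epsilon h+\sum_nq_nw_n\in[\min(q,1),\,Q].
\tag{9}
$$

For almost every initial condition the line (9) misses $\phi=0$ on the torus. The solution then exists for all time, and $s\to\infty$.

Write the threshold as $\vartheta=C_rh_0^{q_r-1}$ and assume that

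$$
C_nh_0^{q_n}>1\quad\text{for all }n,\qquad \epsilon h_0<1 .
\tag{10}
$$

At $\epsilon=0$ this holds for all sufficiently high thresholds. The condition $A_r>\vartheta$ is equivalent to $\phi\in K=\{F(\phi,h_0)<1\}$. By (10), the closure of $K$ lies in the cube $(-\pi/2,\pi/2)^N$, where $F(\cdot,h_0)$ is strictly convex. Avalanches are thus chords of the convex set $K$, and both of their threshold crossings are transversal.

Divide the trajectory into turns of $\phi_N$, and write each turn as $\phi=(x,0)+\nu s$ with $|s|\le\pi$ and $x\in(-\pi,\pi]^{N-1}$. Let $B$ be the projection of $K$ along $\nu$ onto the plane $\phi_N=0$. It is an open convex neighborhood of $0$, and it lies in $(-\pi,\pi)^{N-1}$ because $\nu_n<1$ for $n<N$. A turn contains one avalanche if $x\in B$ and none otherwise. The functions $T(x)$ and $S(x)$ are continuous on $B\setminus\{0\}$.

Between turns, $x$ advances by $2\pi(\nu_1,\dots,\nu_{N-1})$ modulo $2\pi$, so it is uniformly distributed by Weyl's theorem. The limiting avalanche law therefore exists. It is the law of $(T(x),S(x))$ with $x$ uniform on $B$.

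Large avalanches come from chords passing near $\phi=0$. For $q<Q$ set

$$
E(x)=\tfrac12\sum_{n<N}C_nx_n^2,\qquad b=C_N,\qquad s_0=0 .
$$

For $q=Q$ and $N=2$, define these quantities by completing the square,

$$
\tfrac12\left[C_1(x+\nu_1s)^2+C_2s^2\right]=E(x)+\tfrac b2\,(s-s_0)^2 .
$$

In both cases $E$ is a positive definite quadratic form. Define the scale $\lambda$ of a turn, and rescaled variables, by

$$
\epsilon\lambda+\lambda^qE(x)=1,\qquad \mu=\epsilon\lambda\in[0,1],\qquad
h=\lambda\eta,\qquad s=s_0+\sqrt{2/b}\;\lambda^{-Q/2}\xi .
\tag{11}
$$

If $\lambda\le\ell$, then either $\epsilon\ge1/(2\ell)$ or $E(x)\ge1/(2\ell^q)$. In the first case $h\le2\ell$, and in the second the turn stays away from $\phi=0$. Turns with bounded $\lambda$ thus have bounded duration and amplitude, uniformly in $\epsilon$.

Now let $\lambda\to\infty$ with the $C_n$ and $h_0$ fixed. Then $x=O(\lambda^{-q/2})$. If $q<Q$, we also have $\lambda^{q/2}s\to0$ for bounded $\xi$. Expanding the cosines in (8) gives, in both cases,

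$$
F=\mu\eta+(1-\mu)\eta^q+\xi^2\eta^Q+o(1),
$$

uniformly for $\mu\in[0,1]$ and bounded $\xi$ and $\eta$. Hence $\eta$ and $g$ approach the solutions of

$$
\xi^2\eta^Q=D\equiv1-\mu\eta-(1-\mu)\eta^q,\qquad
g=\mu\eta+q(1-\mu)\eta^q+QD,
\tag{12}
$$

uniformly in $\mu$ and locally uniformly in $\xi$. In particular, the chord eventually contains any bounded range of $\xi$.

To control the rest of the chord we use $1-\cos\phi_n\ge\phi_n^2/4$ on $K$. With (8) this yields

$$
\eta\le(2/\xi^2)^{1/Q}.
\tag{13}
$$

Since $Q<2$ and $g$ is bounded below, the tails of $\int\eta^p\,d\xi/g$ are uniformly small for each $p\ge1$. We may therefore pass to the limit in these integrals. Differentiating (12) gives

$$
\frac{|d\xi|}{g}=\frac{\eta^{-1-Q/2}\,|d\eta|}{2\sqrt D}.
\tag{14}
$$

Inserting this into $T=\int h\,ds/g$ and $S=C_r\int h^{q_r}ds/g$, we find, uniformly in $\mu$,

$$
T\simeq\sqrt{2/b}\;\lambda^{1-Q/2}I_1(\mu),\qquad
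S\simeq C_r\sqrt{2/b}\;\lambda^{q_r-Q/2}I_{q_r}(\mu),\qquad
I_p(\mu)=\int_0^1\frac{\eta^{p-1-Q/2}}{\sqrt D}\,d\eta .
\tag{15}
$$

The functions $I_p$ are positive and continuous on $[0,1]$.

The event $\lambda>\ell$ is the ellipsoid $E(x)<\ell^{-q}(1-\epsilon\ell)$, which lies in $B$ for large $\ell$. Its volume gives

$$
\Pr(\lambda>\ell)\propto\left[\ell^{-q}(1-\epsilon\ell)\right]^{(N-1)/2}\qquad(\epsilon\ell\le1),
\tag{16}
$$

with a factor that has a positive limit as $\epsilon\to0$. At $\epsilon=0$ we have $\mu=0$, and (15) and (16) prove (3) with

$$
\tau_T=1+\frac{(N-1)q}{2-Q},\qquad \tau_S=1+\frac{(N-1)q}{2q_r-Q}.
\tag{17}
$$

Eliminating $\lambda$ from (15) gives the crackling noise relation

$$
S\sim T^\kappa,\qquad \kappa=\frac{2q_r-Q}{2-Q}=\frac{\tau_T-1}{\tau_S-1}.
\tag{18}
$$

The same passage to the limit applies to the time elapsed up to any point of the chord. Moreover $A_r=C_r(\lambda\eta)^{q_r-1}$, where $\lambda^{q_r-1}\sim T^{\kappa-1}$, and (13) makes $\eta$ uniformly small for large $|\xi|$. Measuring time from the start of the avalanche, we obtain

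$$
T^{1-\kappa}A_r(uT)\to\mathcal F(u)\propto\eta(u)^{q_r-1},\qquad
\min(u,1-u)=\frac1{2I_1(0)}\int_0^{\eta(u)}\frac{v^{-Q/2}\,dv}{\sqrt{1-v^q}},
\tag{19}
$$

uniformly in $u\in[0,1]$ as $T\to\infty$. This is shape collapse, and it holds for individual avalanches without averaging.

It remains to solve (17) for $N=2$. Given $1<\tau_S<\tau_T$, take

$$
\begin{aligned}
&r=2,&& Q=\frac{2(\tau_T-1)}{\tau_T+\tau_S-2},&& q=(\tau_S-1)Q,&&\text{if }\tau_S\le2,\\
&r=1,&& q=2\Big[2-\frac1{\tau_S-1}+\frac1{\tau_T-1}\Big]^{-1},&& Q=\Big(2-\frac1{\tau_S-1}\Big)q,&&\text{if }\tau_S>2 .
\end{aligned}
\tag{20}
$$

The first line gives $1<Q<2$ and $0<q\le Q$. The second gives $1<q<Q$ and $2-Q=q/(\tau_T-1)>0$. Thus (6) holds in both cases, and substitution verifies (17).

**Result 2.** *For every $1<\tau_S<\tau_T$, the two-mode system (7) with $\epsilon=0$ and parameters (20) has exponents $(\tau_S,\tau_T)$ and satisfies (18) and (19). This holds for almost every initial condition and every threshold above the level (10), which depends on the initial condition.*

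The branching exponents $(3/2,2)$ correspond to $q=2/3$ and $Q=4/3$, that is, to

$$
\dot a_1=a_1\left(i\nu_1G+Y/3\right),\qquad \dot a_2=a_2\left(iG-Y/3\right).
\tag{21}
$$

With $y=\eta^{1/3}$, (19) becomes $|du|\propto|dy|/\sqrt{1-y^2}$, so $\mathcal F(u)\propto\sin\pi u$. For three modes take $r=3$, $q=1/3$ and $Q=4/3$. Equation (17) again gives $(3/2,2)$, but now $|du|\propto|dy|/\sqrt{1-y}$, so that

$$
S\sim T^2,\qquad \mathcal F(u)\propto u(1-u).
\tag{22}
$$

Three modes therefore reproduce both mean-field exponents, the mean-field relation between size and duration, and the mean-field parabola.

The same formulas describe the cutoff of (21) as $\epsilon\to0$. Concavity of $\eta^q$ gives

$$
0\le\mu\,\partial_\mu\ln D\le\frac{\eta^q-\eta}{1-\eta}\le1-q=\frac13 ,
$$

so $\mu I_p'/I_p\ge-1/6$. Both $\mu^{1/3}I_1$ and $\mu^{2/3}I_{4/3}$ consequently have positive derivatives on $(0,1]$. By (15) and (16), the rescaled size distribution converges to the parametric curve

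$$
\lim_{\epsilon\to0}\epsilon^{-1/3}\Pr(\epsilon^{2/3}S>y)\propto\mu^{-1/3}\sqrt{1-\mu},\qquad y\propto\mu^{2/3}I_{4/3}(\mu),
\tag{23}
$$

and similarly for $\epsilon^{1/3}T$. The cutoffs are $S_c\sim\epsilon^{-2/3}$ and $T_c\sim\epsilon^{-1/3}$. A square-root edge also appears in [5], but here it belongs to the cumulative distribution. The limiting density therefore rises as $(1-S/S_c)^{-1/2}$ and forms a bump just before the cutoff.

The exact power laws above use tuned coefficients. We now show that scaling over a finite range survives small changes of all the coefficients in (2). Fix $1<\tau_S<\tau_T$, a range $R>1$ and a tolerance $\zeta>0$. Let $n_J(y)$ count those of the first $J$ avalanches that have $S>y$. We call a trajectory *$(R,\zeta)$-scale free* above scales $S_1$ and $T_1$ if the following conditions hold.

1. We have $n_J(S_1)\to\infty$, and for every $y\in[1,R]$,
$$
\limsup_{J\to\infty}\left|\,y^{\tau_S-1}\frac{n_J(yS_1)}{n_J(S_1)}-1\right|\le\zeta .
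\tag{24}
$$
2. The same holds for durations, with $T_1$ and $\tau_T$.
3. All but finitely many avalanches with $T_1<T\le RT_1$ have a rescaled profile within $\zeta$ of $\mathcal F$ in (19).

Take $N=2$ with the parameters (20), and fix $C_1$, $C_2$ and a threshold satisfying (10) at $\epsilon=0$. Choose $\ell_0$ so large that the errors in (15) and in the rescaled profile are as small as desired for $\lambda\ge\ell_0$. Choose $T_1$ and $S_1$ much larger than the duration and the integrated amplitude of any whole turn with $\lambda\le\ell_0$. These choices do not depend on $\epsilon$.

Since $I_p$ is bounded below, avalanches with $T\le2RT_1$ or $S\le2RS_1$ have $\lambda$ bounded independently of $\epsilon$. Fix $\epsilon>0$ so small that all of them have $\mu$ near zero. By (15) and (16), each set $\{x:S>yS_1\}$ with $1\le y\le R$ then lies between two intervals. Their lengths equal a fixed multiple of $y^{1-\tau_S}$, up to a relative error as small as desired. The same applies to $T$, and the profile defined by (12) is continuous in $\mu$. We can thus arrange all three conditions with tolerance $\zeta/2$ on the invariant torus (8), which is now compact.

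Next consider any system (2) with coefficients close to those of (7), and any trajectory that stays close to this torus for all time. Each of its turns is uniformly $C^1$-close to the unperturbed turn with the same $x$, and begins and ends below the threshold. By transversality, a turn with $\lambda\ge\ell_0$ contains one avalanche, with nearly unchanged duration, size and profile. The other turns contain no avalanche with $T>T_1$ or $S>S_1$.

The steps $x_{j+1}-x_j$ differ from $2\pi\nu_1$, modulo $2\pi$, by at most a small number $\delta_0$. The Fourier coefficients $m_l$ of any weak limit of the empirical distribution of the $x_j$ therefore satisfy

$$
|m_l|\,\big|e^{2\pi il\nu_1}-1\big|\le|l|\,\delta_0 .
$$

As $\delta_0\to0$, all such limits tend to the uniform distribution, uniformly on intervals. The trajectory is thus $(R,\zeta)$-scale free once it is close enough to the torus and the coefficients are close enough to (7).

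It remains to trap trajectories near the torus. To the bracket in (7) we add weak growth and saturation terms $\delta e_n$, where

$$
e_n=\hat\gamma_n-\sum_m\hat\alpha_{nm}A_m
$$

has real coefficients. Use $c_n=\ln C_n$ and $\phi_n$ as coordinates. The phases still obey $d\phi/ds=\nu$, while $\dot W/W=Y+\delta\sum_mw_me_m$. Hence

$$
\frac{dc_n}{ds}=\delta\,v_n(c,\phi),\qquad
v_n=\frac1G\Big[e_n+(q_n-1)\sum_mw_me_m\Big].
\tag{25}
$$

Let $V(c)$ be the average of $v$ over the phases. For each $c$, the map $(\hat\gamma,\hat\alpha)\mapsto(V,\partial V/\partial c)$ is a linear map of $\mathbb R^6$. Its determinant is real analytic in $c\in\mathbb R^2$.

This determinant is not identically zero. By (8), $h$ extends analytically to $C=0$, where it equals $1/\epsilon$. Therefore

$$
V_n=\frac{\hat\gamma_n}{\epsilon}-\sum_m\hat\alpha_{nm}\epsilon^{-q_m}C_m+O\big(|\hat\gamma||C|+|\hat\alpha||C|^2\big),
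$$

and the error bound is preserved by $\partial/\partial c_m=C_m\,\partial/\partial C_m$. Let $C_1=C_2\to0$ and divide the four derivative rows by $C_1$. The matrix tends to a block triangular matrix with diagonal entries $1/\epsilon$ and $-\epsilon^{-q_m}$, whose diagonal blocks are themselves diagonal. The limit is invertible, as required.

The determinant is therefore nonzero on a dense set. We can choose $c^*$ arbitrarily close to the value for our torus, and then $\hat\gamma$ and $\hat\alpha$, so that

$$
V(c)=-(c-c^*)+O(|c-c^*|^2).
$$

A standard averaging step [15] completes the argument. Take $\rho>0$ so small that $(c-c^*)\cdot V\le-\rho^2/2$ on $|c-c^*|=\rho$. On $|c-c^*|\le2\rho$, approximate $v-V$ within $\rho/4$ by a partial Fourier sum in $\phi$. This sum has zero mean and $\nu_1$ is irrational, so it equals $\nu\cdot\partial_\phi\chi$ for a smooth $\chi(c,\phi)$. For $\tilde c=c-\delta\chi$ we get

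$$
\left|\frac1\delta\frac{d\tilde c}{ds}-V(\tilde c)\right|\le\frac\rho4+O(\delta).
$$

For small $\delta>0$, the flow points strictly into the compact region $|\tilde c-c^*|\le\rho$. This property persists under small changes of all the coefficients. Choosing $c^*$, $\rho$ and $\delta$ in that order makes the region as close to the torus, and the coefficients as close to (7), as we need.

**Result 3.** *For every $1<\tau_S<\tau_T$, $R>1$ and $\zeta>0$, there are a threshold, scales $S_1$ and $T_1$, and nonempty open sets of two-mode coefficients and of initial conditions, such that all the resulting trajectories of (2) are bounded and $(R,\zeta)$-scale free.*

In summary, for noise-free modes with fixed coefficients and avalanches defined by an amplitude threshold, the least number of modes that realizes a given pair $1<\tau_S<\tau_T$ is exactly two. No pair outside $1<\tau_S\le\tau_T$ is possible with any number of modes. We have not settled the boundary $\tau_S=\tau_T$. In this setting the single-mode argument of [5] cannot be strengthened to a statement about one recording, and cubic nonlinearity alone does not select $3/2$ and $2$. The broader proposal that waves can generate avalanche scaling does hold, and it extends to the exponent relation and to shape collapse.

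Our couplings are constructed rather than derived from tissue properties, and the open sets in Result 3 may be small. We make no claim about the linearly coupled networks of [6]. The examples show that the standard scaling tests cannot by themselves distinguish a critical network from two or three modes in integrable motion. The order of events can. In the two-mode system (7), avalanches with peak above a given height correspond to visits of a circle rotation to an interval. By Slater's three-gap theorem [16], the number of turns between them eventually takes at most three values. For independent avalanches, the number of events between successive large ones would instead be geometrically distributed.

---

[1] J. M. Beggs and D. Plenz, J. Neurosci. **23**, 11167 (2003).

[2] S. Zapperi, K. B. Lauritsen, and H. E. Stanley, Phys. Rev. Lett. **75**, 4071 (1995).

[3] J. P. Sethna, K. A. Dahmen, and C. R. Myers, Nature **410**, 242 (2001); N. Friedman *et al.*, Phys. Rev. Lett. **108**, 208102 (2012).

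[4] S. Papanikolaou *et al.*, Nat. Phys. **7**, 316 (2011).

[5] V. L. Galinsky and L. R. Frank, "Neuronal avalanches and critical dynamics of brain waves," arXiv:2111.07479.

[6] V. L. Galinsky and L. R. Frank, "Collective synchronous spiking in a brain network of coupled nonlinear oscillators," arXiv:2104.02171.

[7] J. Touboul and A. Destexhe, Phys. Rev. E **95**, 012413 (2017); A. Destexhe and J. Touboul, arXiv:2002.08813.

[8] M. C. Morrell, I. Nemenman, and A. Sederberg, eLife **12**, RP89337; arXiv:2301.00759.

[9] C. Sipling, Y.-H. Zhang, and M. Di Ventra, arXiv:2604.21071.

[10] Y. Pomeau and P. Manneville, Commun. Math. Phys. **74**, 189 (1980).

[11] E. Knobloch and J. Moehlis, "Burst mechanisms in hydrodynamics," arXiv:physics/9909036.

[12] T. Mitsui, "Nonchaotic stagnant motion in a marginal quasiperiodic gradient system," arXiv:0801.1370.

[13] J. C. Oxtoby, Proc. Amer. Math. Soc. **4**, 982 (1953).

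[14] G. Teschl, *Ordinary Differential Equations and Dynamical Systems* (AMS, 2012), Sec. 7.3.

[15] J. A. Sanders, F. Verhulst, and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. (Springer, 2007).

[16] N. B. Slater, Proc. Cambridge Philos. Soc. **63**, 1115 (1967).
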